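# Quantifying the Power of Optimal Tracing Attacks on High-Dimensional Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network fitted to sensitive records can reveal who was among them. For a network with $C(G)$ parameters learned from $n$ records, Murakonda, Shokri and Theodorakopoulos proposed the relation $z_\alpha+z_{1-\beta}\approx\sqrt{C(G)/n}$ as a limit on the power $\beta$ of any tracing attack with error $\alpha$. The relation rests on two moments of one test statistic.

We determine the asymptotic power of the *optimal* attack when the number of parameters is proportional to $n$. The attributes may be dependent, and the population need not follow the released graph. The optimal ROC curve is that of an explicit mixture of Gaussian shifts. For homogeneous populations it is $z_\alpha+z_{1-\beta}=\sqrt{D(G)/n}+o(1)$, where $D(G)$ is the number of independent counts behind the parameters and lies between $C(G)$ and $2C(G)$. We also bound the advantage of every attack with no assumption on the population. This bound is tight up to a constant factor, and nearly perfect tracing can occur as soon as $C(G)\gg n/\log n$.

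## 1 Introduction

How well can the best possible attacker identify the training records of a published Bayesian network? A tracing (membership inference) attack receives the model and a target record, and decides whether the record was used in training. A privacy guarantee must limit the power (true positive rate) of every such attack at each error (false positive rate).

For means of independent attributes the question is well understood. Homer et al. [12] demonstrated the attack, and Sankararaman et al. [21] found the trade-off between its power and error. Azize and Basu [2] obtained the optimal trade-off for each target in terms of its Mahalanobis distance. The last two analyses use independence to factor the likelihood ratio.

For Bayesian networks, Murakonda, Shokri and Theodorakopoulos [17, Theorem 1] derived
$$z_\alpha+z_{1-\beta}\approx\sqrt{C(G)/n},\tag{1}$$
where $z_s=\Phi^{-1}(1-s)$ and $\Phi$ is the standard normal distribution function. They present (1) as a bound on all attacks, whatever the population. Their derivation fits a Gaussian to two moments of a plug-in statistic. That statistic is in general not the likelihood ratio of the membership test, so the Neyman–Pearson lemma does not make it optimal.

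***Contributions.*** We **compute the limiting ROC curve of the optimal attack**, and give a linear attack on reconstructed counts that attains it (Theorem 1). This proves (1) against all attacks for a large class of graphs and dependent populations. It also corrects (1) in two ways. Non-adjacent parents of a common child raise the complexity from $C(G)$ to $D(G)$, and heterogeneous populations turn the single Gaussian shift into a mixture.

We then **remove all assumptions on the population** (Theorem 2). The order $\sqrt{C(G)/n}$ remains an upper bound on the advantage whenever $C(G)\le n^{1-\gamma}$ for a fixed $\gamma>0$. Closer to $n$ it fails, and we find the correct order.

## 2 Probabilistic Graphical Models

A record has $m$ attributes, and attribute $i$ takes values in $\{0,\dots,\nu_i-1\}$, with $\nu_i\ge2$. Let $G$ be a directed acyclic graph on the attributes. The *family* of $i$ consists of $i$ and its parents $Pa_i$. A *cell* is an assignment of values to a family. The number of free parameters is
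$$C(G)=\sum_i(\nu_i-1)\prod_{j\in Pa_i}\nu_j .$$

A **pattern** $a$ is an assignment of nonzero values to a nonempty set $A$ contained in some family. Let $\phi_a(x)=1\{x_A=a\}$. The number of patterns is
$$D(G)=\sum_A\prod_{i\in A}(\nu_i-1),$$
where each such set $A$ is counted once. For a sample of known size, the pattern counts and the cell counts determine each other by inclusion–exclusion.

Fix a topological order. Then $C(G)$ counts the patterns for which $A$ lies in the family of its own last node. There are at most $2C(G)$ cells, so
$$C(G)\le D(G)\le 2C(G).$$
The first inequality is an equality exactly when any two parents of a common child are adjacent.

## 3 Problem Statement

The *pool* consists of independent records $X^1,\dots,X^n$ from a *population* $P$. As in [17], the graph is fixed before the pool is drawn. Let $N_{ivo}$ count the pool records with $x_{Pa_i}=v$ and $x_i=o$, and let $N_{iv}=\sum_oN_{ivo}$. The released parameters are
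$$\hat\theta_i(o\mid v)=\frac{N_{ivo}+r}{N_{iv}+r\nu_i}$$
for a fixed integer $r\ge0$, with $0/0$ read as $1/\nu_i$. Maximum likelihood is $r=0$, and the experiments of [17] use $r=1$. The fractions are released exactly. A precision of $2\log_2n+O(1)$ bits is enough to identify them.

### 3.1 Membership Inference Attack against Graphical Models

The attacker knows $P$, $G$ and $n$, observes $\hat\theta$ and a target $x$, and tests two hypotheses.

- $\mathrm H_{\rm OUT}$: the target is drawn from $P$ independently of the pool.
- $\mathrm H_{\rm IN}$: the target is a uniformly chosen member of the pool.

Let $\beta^*(\alpha)$ be the largest power of any attack with error $\alpha$. The **advantage** is $\mathrm{Adv}=\max_\alpha(\beta^*(\alpha)-\alpha)$.

Write $S_k=\sum_{j\le k}\phi(X^j)$. The release is a function of $S_n$. If the counts of a pool of size $k$ are observed, the likelihood ratio is
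$$\Lambda_k(x,s)=\frac{\Pr[S_{k-1}=s-\phi(x)]}{\Pr[S_k=s]}.\tag{2}$$
The Kullback–Leibler divergence of $\mathrm H_{\rm IN}$ from $\mathrm H_{\rm OUT}$ is then
$$I_k=I(X^1;S_k)=H(S_k)-H(S_{k-1}).\tag{3}$$
By data processing, $I_k$ is nonincreasing in $k$. Logarithms are natural.

## 4 Theoretical analysis – Power of the optimal attack

We let $n\to\infty$, with $G$ and $P$ depending on $n$, under three conditions. The first fixes the regime and formalizes the requirement in [17] that parameters be non-trivial and learned from enough samples.

- **(A1) Cells are not rare.** We have $D(G)=O(n)$, and every cell has probability at least a fixed $\epsilon>0$.

Let $M_i$ be the union of the families containing $i$. With $x$ ranging over the support of $P$, put
$$u_i=-\log\Big(\min_yP(X_{M_i}=y)\cdot\min_{o,x}P(X_i=o\mid X_{-i}=x_{-i})\Big),\qquad u_a=\min_{i\in A}u_i .$$

- **(A2) Most patterns contain an attribute that is free to vary.**
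$$\lim_{T\to\infty}\limsup_{n\to\infty}\frac1n\sum_{a:\,u_a>T}\min(u_a,\log n)=0 .$$

For example, (A2) holds if $G$ has bounded degree and all $P(x_i\mid x_{-i})$ are bounded below. It also permits nodes of large degree, such as the class node of a naive Bayes model.

We *retain* the $d$ patterns with $u_a\le\log n$. By (A2), $(D(G)-d)\log n=o(n)$. Let $\psi$ and $R_k$ be the retained coordinates of $\phi$ and $S_k$, and put $\bar\psi=\psi-\mathbb E\psi$. The covariance matrix $\Sigma$ of $\psi(X)$ is invertible by Lemma 1. Define
$$K(x,y)=\bar\psi(x)^\top\Sigma^{-1}\bar\psi(y),\qquad \ell(x)=K(x,x)/n .$$
The *leakage score* $\ell(X)$ has mean $d/n=D(G)/n+o(1)$.

- **(A3) Close relatives are negligible.** For independent $X,X'\sim P$ and every $\gamma>0$,
$$\mathbb E\big[K(X,X')^2\,1\{|K(X,X')|>\gamma n\}\big]=o(n).$$

Without the indicator this expectation equals $d$, so (A3) is a Lindeberg condition. Section 5 verifies the three conditions for concrete models.

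Our attack reads an estimate $\hat R$ of $R_n$ from the denominators of the released fractions (Lemma 4). It declares IN for large values of
$$\hat g=\frac1n\,\bar\psi(x)^\top(\Sigma+n^{-1/4}I)^{-1}(\hat R-n\mathbb E\psi)-\frac{\ell(x)}2,\tag{4}$$
randomizing at ties.

**Theorem 1.** *Assume (A1)–(A3). Write $\ell=\ell(X)$ with $X\sim P$, and let $\beta_\ell(\alpha)$ be the curve traced by*
$$\alpha=\mathbb E\,\Phi\Big(-\frac t{\sqrt\ell}-\frac{\sqrt\ell}2\Big),\qquad\beta=\mathbb E\,\Phi\Big(-\frac t{\sqrt\ell}+\frac{\sqrt\ell}2\Big),\qquad t\in\mathbb R$$
*(the diagonal if $d=0$). Then*
$$\sup_{0<\alpha<1}|\beta^*(\alpha)-\beta_\ell(\alpha)|\to0,$$
*and the attack (4) has power $\beta^*(\alpha)-o(1)$, uniformly in $\alpha$. If also $\ell-D(G)/n\to0$ in probability, then for every fixed $\alpha\in(0,1)$,*
$$z_\alpha+z_{1-\beta^*(\alpha)}=\sqrt{\frac{D(G)}n}+o(1).\tag{5}$$

*Proof outline.* Estimating (2) directly would require a local limit theorem in dimension proportional to $n$. We use the linear attack to prove its own optimality.

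A one-dimensional central limit theorem gives the performance of this attack on slightly noisy counts, at every pool size up to $n$. Each pool size gives a lower bound on one entropy increment, and these bounds add up to the entropy of a Gaussian. Condition (A2) lets us remove the noise. Since the Gaussian maximizes entropy, this determines $H(S_k)$ up to $o(n)$.

Monotonicity of the increments (3) then gives $I_n\le d/(2n)+o(1)$. The linear attack already accounts for this entire divergence, so its statistic approximates the log-likelihood ratio. Appendices B–E give the complete proof.

Some condition on the population beyond (A1) is necessary. The next theorem describes what holds without one.

**Theorem 2.** *Let $n\ge2$, and put*
$$\rho=\frac{C(G)\log n}n,\qquad F(\rho)=\min\Big\{1,\sqrt{\frac{\rho}{\log(2+1/\rho)}}\Big\}.$$

*(a) For every graph and every population, $\mathrm{Adv}\le c_1F(\rho)$, where $c_1$ is an absolute constant.*

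*(b) For every $\eta$ and $r$ there are $c_2>0$ and $m_0$ with the following property. If $G$ has binary attributes, at most $\eta$ parents per node, and $m_0\le m\le n$, then some population with all cell probabilities at least $2^{-\eta-2}$ has $\mathrm{Adv}\ge c_2F(\rho)$. Along any such sequence with $\rho\to\infty$, the populations can be chosen so that $\mathrm{Adv}\to1$.*

The proof is in Appendix F.

### 4.1 Insights from the bounds

**When (1) is correct.** Suppose that parents of a common child are always adjacent, as in a rooted tree. For the populations covered by (5), relation (1) is then the asymptotic power of the best attack.

**Denominators leak.** An exact conditional frequency nearly always reveals the count of its parent configuration. For non-adjacent parents, these counts carry information that $C(G)$ omits.

**Underfitting need not protect.** Whenever (5) applies, the curve does not depend on how well $G$ fits $P$. In [17], the lower power observed for underfitted models is attributed to a loss of information. For the populations covered by (5), any such shortfall is due to the choice of test.

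**The worst-case threshold is $n/\log n$.** For $n/\log n\ll C(G)\ll n$, relation (1) predicts a vanishing advantage. Theorem 2(b) gives an advantage tending to one, even though no cell is rare.

Theorem 1 gives no rate of convergence, and the constants in Theorem 2 do not match. Both attacks use knowledge of the population, and the attack in Theorem 2(b) is not claimed to be efficient. The upper bounds also hold for less informed attackers and for rounded parameters.

## 5 Examples

The *relaxation time* of $P$ is the least $\tau$ such that, for every function $f$,
$$\operatorname{Var}f\le\tau\sum_i\mathbb E\operatorname{Var}(f\mid X_{-i}).\tag{6}$$
Product distributions have $\tau=1$. More generally, $\tau\le1/(1-s)$ if Dobrushin's interdependence matrix has spectral radius $s<1$ [22]. We only need $\tau=o(n)$.

**Proposition 3.** *Let $D(G)=O(n)$. All bounds below are uniform in $n$.*

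*(a) Let $G$ have bounded degree. Let $P$ be a positive Markov random field on any graph of bounded degree, with all $P(x_i\mid x_{-i})$ bounded below and $\tau=o(n)$. Then (A1)–(A3) and (5) hold.*

*(b) For the same $G$, (A1)–(A3) hold for mixtures of such populations with weights bounded below.*

*(c) Let $G$ be a binary naive Bayes graph with class $X_1$. Let $P$ factor over $G$, with parameters bounded away from $0$ and $1$. Then (A1)–(A3) hold, and a target $x\sim P$ has $\ell(x)=m/(nP(X_1=x_1))+o_P(1)$.*

The proof is in Appendix G. Part (c) shows that members of a minority class are more exposed.

For a numerical comparison, let $P$ be uniform on $\{0,1\}^m$, and give node $i$ the parents $i-1$, $i-4$ and $i-6$ when they exist. Two families share at most one node. Hence $C(G)=8m+O(1)$ and $D(G)=12m+O(1)$. With $n=2m$ and $\alpha=0.01$, relation (1) gives power $0.37$, whereas the optimal power tends to $\Phi(\sqrt6-z_{0.01})\approx0.55$.

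## 6 Related Work

Relation (1) is due to Murakonda et al. [17], extending [21]. The closest later result we know is that of Azize and Basu [2]. They prove a Gaussian trade-off for the empirical mean in proportional dimension, assuming independent coordinates. The form of the score (4) and the leakage score $\ell$ come from their work. Leemann et al. [14] study a covariance-based test under a Gaussian approximation of averaged gradients. Our contribution is optimality for dependent, discrete counts.

Oakley et al. [19] compute the Bayesian attack on released marginals when the population is a Bayesian network. They identify it with a known test for product populations and for two populations with repeated attributes, and evaluate other networks experimentally. Aubinais et al. [1] bound membership inference through a general divergence. Dwork et al. [4] treat distorted marginals, and Haghifam et al. [11] study how many reference samples an attacker needs.

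The information bounds of [20, 23] give $\mathrm{Adv}=O(\sqrt\rho)$. Theorem 2(a) improves this to the optimal order. The construction for Theorem 2(b) adapts the coin-weighing argument of Erdős and Rényi [6].

Bayesian networks are curved exponential families [9], which is the origin of the gap between $C(G)$ and $D(G)$. For binary networks, the number of subsets of families also appears as an embedding dimension in [18].

The entropy inequalities we use go back to Kaimanovich and Vershik [13]; see also [15]. Lemma 1 is a Bernoulli part decomposition [16], a device applied to entropy in one dimension in [8]. Entropies of smoothed lattice sums in fixed dimension are studied in [3].

## 7 Summary

We found the limiting ROC curve of the optimal tracing attack on a high-dimensional Bayesian network, under conditions that allow dependent attributes and a misspecified graph. The curve is governed by the counts behind the released parameters. For arbitrary populations we bounded the advantage of every attack, and matched the bound up to a constant for binary networks of bounded in-degree.

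## Appendix A: Table of Notations

| Symbol | Description |
|---|---|
| $S_k$, $R_k$ | All pattern counts, and retained counts, of $k$ records |
| $H$, $h$ | Shannon entropy and differential entropy |
| $e_a$ | Unit vector of pattern $a$ |
| $Z$, $Z'$ | Independent standard Gaussian vectors in $\mathbb R^d$ |
| $\zeta$ | An independent standard Gaussian variable |
| $[g]_T$ | The value of $g$ clipped to $[-T,T]$ |
| $o_\lambda(1)$ | A quantity that vanishes as $n\to\infty$ and then $\lambda\to0$ |

## Appendix B: Smoothness of the counts

For a retained pattern $a$, put $q=2^{|A|-1}$ and $p_a=e^{-qu_a}$. By (A1), families have bounded size, so $q$ is bounded.

**Lemma 1.** *The vector $R_k$ has the law of $V+Be_a$, where $J\sim\mathrm{Bin}(\lfloor k/q\rfloor,p_a)$ and, given $(V,J)$, we have $B\sim\mathrm{Bin}(J,1/2)$. Moreover, $\Sigma$ is invertible and $(\Sigma^{-1})_{aa}\le4q/p_a$.*

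*Proof.* Choose $i\in A$ with $u_i=u_a$. For $E\subseteq A\setminus\{i\}$, say that a record has type $E$ if it agrees with $a$ on $E$ and is zero on the rest of $M_i$. Change its $i$-th attribute from $0$ to $a_i$. Every pattern involving $i$ lies within $M_i$. So, whatever the record is outside $M_i$, the change adds to $\phi$ the vector
$$\Delta_E=\sum_{E'\subseteq E}e_{a|_{E'\cup\{i\}}}.$$
Möbius inversion gives
$$\sum_E(-1)^{|A|-1-|E|}\Delta_E=e_a.\tag{7}$$

Let $Q_E$ be the law of $\phi(X)$ given type $E$. By the definition of $u_i$, the law of $\phi(X)$ dominates, as a measure, both $e^{-u_a}Q_E$ and its translate by $\Delta_E$.

Convolve these inequalities over the $q$ types in two ways. First translate only the types with negative sign in (7), and then only those with positive sign. For some probability measure $Q$, the law of $S_q$ therefore dominates both $p_aQ$ and its translate by $e_a$. It also dominates their average. Thus, with probability $p_a$, a block of $q$ records contributes a draw from $Q$ plus an independent fair bit times $e_a$. Summing over disjoint blocks and keeping the retained coordinates proves the first claim.

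Applied to one block, this gives $q\,t^\top\Sigma t\ge p_at_a^2/4$ for every $t$ and every retained $a$. So $\Sigma$ is invertible, and $t=\Sigma^{-1}e_a$ gives the last claim. ∎

Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\Sigma$. Hadamard's inequality yields
$$\sum_j\frac\lambda{\sigma_j+\lambda}\le\log\det(I+\lambda\Sigma^{-1})\le\sum_{a\text{ retained}}\log\Big(1+\frac{4q\lambda}{p_a}\Big)=n\,o_\lambda(1).\tag{8}$$
For the last step, take $\lambda\le1\le T$. The terms with $u_a\le T$ sum to $O_T(\lambda n)$. Each remaining term is $O(u_a)$, and (A2) controls their sum.

Next, $\ell$ is uniformly integrable. Indeed, it is the sum of
$$\bar\psi^\top(\Sigma+\lambda I)^{-1}\bar\psi/n\le d/(\lambda n)$$
and a nonnegative term whose mean is $o_\lambda(1)$ by (8).

It suffices to prove Theorem 1 along a further subsequence of any subsequence. In Appendices C and E we therefore assume that $\ell(X)$ converges in law to some $L$. Then $d/n\to\mathbb EL<\infty$.

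## Appendix C: Derivation of the entropy of the counts

Put $Y=\Sigma^{-1/2}\bar\psi$. For $s\ge0$, define
$$W_j=\sum_{l\le j}Y(X^l)+\sqrt s\,Z',\qquad g_{j,s}=\frac{\langle Y(x),W_j\rangle-K(x,x)/2}{j+s}.$$

**Lemma 2.** *Let $1\le j\le n$ and $(j+s)/n\to w\in(0,\infty)$. Then $g_{j,s}$ converges in law to*
$$\sqrt{L/w}\,\zeta\mp L/(2w),$$
*with the minus sign for an independent target $x\sim P$ and the plus sign for $x=X^j$. Consequently,*
$$I(X^j;W_j)\ge\frac d{2(j+s)}-o(1).\tag{9}$$

*Proof.* Given $x$, the variable $\xi=K(x,X')/n$ is centered with variance $\ell(x)/n$. Taylor expansion gives
$$n\Big|\mathbb E[e^{it\xi}\mid x]-e^{-t^2\ell/(2n)}\Big|\le\gamma|t|^3\ell+nt^2\,\mathbb E[\xi^21\{|\xi|>\gamma\}\mid x]+\frac{t^4\ell^2}n .$$
By (A3), the middle term tends to zero in mean. Since $\ell$ is tight and $\gamma$ is arbitrary, the left side tends to zero in probability.

For an independent target, the conditional characteristic function of $\langle Y(x),W_j\rangle/n$ is therefore $e^{-t^2w\ell/2}+o_P(1)$. For $x=X^j$, one summand is replaced by $\ell(x)$. Both limits follow.

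For bounded $f$, the Donsker–Varadhan inequality states that $\mathrm{KL}(\mu\|\mu')\ge\mathbb E_\mu f-\log\mathbb E_{\mu'}e^f$. Apply it to the joint law of $(X^j,W_j)$ and the product of its marginals, with $f=[g_{j,s}]_T$. As $n\to\infty$ and then $T\to\infty$, the first expectation tends to $\mathbb EL/(2w)$ and the second to $1$. This proves (9). ∎

For $s=\lambda^2n$ with fixed $\lambda>0$, the error in (9) is uniform over $1\le j\le n$. Otherwise, a violating sequence would have a subsequence along which $j/n$ converges, contradicting the lemma.

**Lemma 3.** *For $n/2\le k\le n$,*
$$H(S_k)=\tfrac12\log\det(2\pi e\,k\Sigma)+o(n).$$

*Proof.* The discarded coordinates have entropy at most $(D(G)-d)\log(n+1)=o(n)$, so we may replace $S_k$ by $R_k$. Let $U$ be independent and uniform on $[0,1]^d$. Since the Gaussian maximizes entropy at a given covariance,
$$H(R_k)=h(R_k+U)\le\tfrac12\log\det\big(2\pi e(k\Sigma+I/12)\big).$$
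By (8), this proves the upper bound.

For the lower bound we use the following inequality for independent vectors:
$$h(V_1+V_2+V_3)-h(V_1+V_2)\le h(V_1+V_3)-h(V_1).\tag{10}$$
It is the data-processing inequality $I(V_3;V_1+V_2+V_3)\le I(V_3;V_1+V_3)$.

*Step 1: adding isotropic noise.* Add the coordinates of $\sqrt{\lambda n}\,Z$ one at a time. By (10),
$$h(R_k+U+\sqrt{\lambda n}\,Z)-H(R_k)\le\sum_aI\big(Z_a;\,R_k+U+\sqrt{\lambda n}\,Z_ae_a\big).$$
The pair $(V,J)$ of Lemma 1 is independent of $Z_a$, so conditioning on it can only increase the $a$-th term. By the Gaussian entropy bound, that term is at most
$$I\big(Z_a;\,B+U_a+\sqrt{\lambda n}\,Z_a\mid J\big)\le\mathbb E\Big[\tfrac12\log\Big(1+\frac{\lambda n}{J/4+1/12}\Big)+b(J)\Big],$$
where
$$b(j)=\tfrac12\log\big(2\pi e(j/4+1/12)\big)-H(\mathrm{Bin}(j,1/2)).$$
The sequence $b(j)$ is bounded and tends to zero, by Stirling's formula.

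We have $\mathbb E(J+1)^{-1}\le((\lfloor k/q\rfloor+1)p_a)^{-1}\le2q/(np_a)$. Jensen's inequality bounds the logarithmic term by $\frac12\log(1+24q\lambda/p_a)$, and these bounds sum to $n\,o_\lambda(1)$ by (8).

For fixed $T$, we have $\mathbb Eb(J)\to0$ uniformly over patterns with $u_a\le T$. By (A2), it follows that $\sum_a\mathbb Eb(J)=o(n)$. Hence
$$h(R_k+U+\sqrt{\lambda n}\,Z)\le H(R_k)+n\,o_\lambda(1).$$

*Step 2: changing the covariance of the noise.* Let $s=\lambda^2n$. Adding an independent vector does not decrease entropy. Using (10) with $V_1=\sqrt{\lambda n}\,Z$ and $V_2=R_k+U$, we get
$$\begin{aligned}h(R_k+\sqrt s\,\Sigma^{1/2}Z')&\le h(R_k+U+\sqrt{\lambda n}\,Z+\sqrt s\,\Sigma^{1/2}Z')\\&\le h(R_k+U+\sqrt{\lambda n}\,Z)+\tfrac12\log\det(I+\lambda\Sigma).\end{aligned}$$
The last term is at most $\lambda d/8$, since $\operatorname{tr}\Sigma\le d/4$. Together with Step 1, this gives
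$$H(R_k)\ge\tfrac12\log\det\Sigma+h(W_k)-n\,o_\lambda(1).$$

*Step 3: adding the records.* We have $h(W_j)-h(W_{j-1})=I(X^j;W_j)$. For fixed $\lambda$, inequality (9) gives
$$h(W_k)\ge\frac d2\log(2\pi es)+\frac d2\sum_{j=1}^k\frac1{j+s}-o(n)\ge\frac d2\log(2\pi ek)-o(n).$$
Letting $\lambda\to0$ completes the proof. ∎

## Appendix D: Recovering counts from conditional probabilities

**Lemma 4.** *Suppose only that every cell has probability at least $\epsilon$. There is an estimate $\hat S$, computed from $\hat\theta$ and $P$, such that for $n\ge n_0(\epsilon,r)$ and every pattern $a$,*
$$\Pr[\hat S_a\ne(S_n)_a]\le n^{-1/3},\qquad\mathbb E\big(\hat S_a-(S_n)_a\big)^2\le n^{2/3}.$$

*Proof.* Fix $i$ and $v$, and put $N=N_{iv}+r\nu_i$. Let $b$ be the denominator of $\hat\theta_i(0\mid v)$ in lowest terms, so that $b$ divides $N$. Let $\hat N$ be a multiple of $b$ nearest to $\mathbb EN$. Then $|\hat N-N|\le2|N-\mathbb EN|$.

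By Hoeffding's inequality, $|N-\mathbb EN|\le\sqrt{n\log n}$ except with probability $2n^{-2}$. Condition on such a value of $N$. If $\hat N\ne N$, then $b\le2\sqrt{n\log n}$. In that case $N_{iv0}+r$ is divisible by $t=N/b$, a divisor of $N$ of size $\Omega(\sqrt{n/\log n})$.

Conditionally, $N_{iv0}$ is binomial with $\Theta(n)$ trials and success probability in $[\epsilon,1-\epsilon]$. A unimodal distribution gives each residue class modulo $t$ a mass of at most $1/t$ plus its largest atom. Here the largest atom is $O(n^{-1/2})$.

The integer $N$ has $n^{o(1)}$ divisors [10, Theorem 315]. A union bound gives $\Pr[\hat N\ne N]\le n^{-1/2+o(1)}$, and hence $\mathbb E(\hat N-N)^2\le n^{1/2+o(1)}$.

Estimate $N_{ivo}$ by $\hat N\hat\theta_i(o\mid v)-r$. The error is at most $|\hat N-N|$. Each pattern count is a sum of boundedly many cell counts, which proves the lemma. ∎

The estimate $\hat R$ in (4) consists of the retained coordinates of $\hat S$.

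## Appendix E: Proof of Theorem 1

*The divergence.* Fix $\gamma\in(0,1/2)$ and put $k=\lceil(1-\gamma)n\rceil$. By the monotonicity of (3) and Lemma 3,
$$I_n\le\frac{H(S_n)-H(S_k)}{n-k}=\frac{d\log(n/k)}{2(n-k)}+o(1)\le\frac d{2k}+o(1).$$
Letting $\gamma\to0$ gives $\limsup I_n\le\mathbb EL/2$.

*The likelihood ratio.* Let $g=g_{n,0}$. Tilt the OUT law of $(x,S_n)$ by a density proportional to $e^{[g]_T}$. The divergence of the IN law from this tilted law is
$$I_n-\mathbb E_{\rm IN}[g]_T+\log\mathbb E_{\rm OUT}e^{[g]_T}.$$
By Lemma 2 and the bound on $I_n$, it vanishes as $n\to\infty$ and then $T\to\infty$. The normalizing constant tends to $1$ in the same limit. Pinsker's inequality gives
$$\lim_{T\to\infty}\limsup_{n\to\infty}\ \mathbb E_{\rm OUT}\big|\Lambda_n-e^{[g]_T}\big|=0.\tag{11}$$

*The observable statistic.* Put $\lambda=n^{-1/4}$. Under OUT, the target is independent of the pool. Replacing $\Sigma^{-1}$ by $(\Sigma+\lambda I)^{-1}$ in the linear term of $g$ therefore causes a mean squared error of
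$$\frac1n\sum_j\Big(\frac\lambda{\sigma_j+\lambda}\Big)^2,$$
which is $o(1)$ by (8). By Lemma 4, replacing $R_n$ by $\hat R$ then causes a mean squared error of at most
$$\frac{\mathbb E\|\hat R-R_n\|^2}{\lambda n^2}=O(n^{-1/12}).$$
So $\hat g-g\to0$ in probability under OUT, and (11) also holds with $\hat g$ in place of $g$.

*The ROC curve.* For an integrable variable $V\ge0$, let
$$\mathcal B_V(\alpha)=\sup\{\mathbb E[V\chi]:0\le\chi\le1,\ \mathbb E\chi=\alpha\}.$$
This is the integral of the quantile function of $V$ over $[1-\alpha,1]$. Take expectations under OUT. Since $\hat\theta$ is a function of $S_n$, we have $\beta^*\le\mathcal B_{\Lambda_n}$.

The test $\chi$ that thresholds $\hat g$ at error $\alpha$ attains the supremum for $V=e^{[\hat g]_T}$, for every $T$. Its power is thus
$$\mathbb E[\Lambda_n\chi]\ge\mathcal B_{\Lambda_n}(\alpha)-2\,\mathbb E\big|\Lambda_n-e^{[\hat g]_T}\big|.$$
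So this power and $\beta^*$ both equal $\mathcal B_{\Lambda_n}-o(1)$, uniformly in $\alpha$.

Finally, $\beta_\ell=\mathcal B_{V_n}$ for $V_n=e^{\sqrt\ell\zeta-\ell/2}$. By (11) and Lemma 2, $\Lambda_n$ converges in law to $e^{\sqrt L\zeta-L/2}$, and so does $V_n$. All these variables have mean one, so their quantile functions converge in $L^1$ by Scheffé's lemma. Hence $\mathcal B_{\Lambda_n}-\beta_\ell\to0$ uniformly.

If $\ell-D(G)/n\to0$ in probability, then $L=\lim D(G)/n$ is constant. The limiting curve is $\Phi(\sqrt L-z_\alpha)$, which gives (5). ∎

## Appendix F: Proof of Theorem 2

### F.1 Upper bound

We may assume that $\rho$ is below a small absolute constant, since $\mathrm{Adv}\le1$. Write $F=F(\rho)$, so that $F\le\sqrt\rho$. We have
$$\sum_{k\le n}I_k=H(S_n)\le D(G)\log(n+1)\le4\rho n,\qquad\sum_{n\sqrt\rho\le k\le n}\frac1k\ge\frac14\log(2+1/\rho).$$
Hence some $k\in[n\sqrt\rho,n]$ satisfies $kI_k\le16nF^2$.

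Take $t=\lfloor n/k\rfloor\ge n/(2k)$ disjoint blocks of $k$ records, with counts $S^{(1)},\dots,S^{(t)}$. Work under OUT, and put $v_b=\Lambda_k(x,S^{(b)})-1$. Given $x$, these variables are independent, identically distributed and centered. The convolution formula and (2) give
$$\mathbb E[v_b\mid x,S_n]=\Lambda_n(x,S_n)-1.$$
By Jensen's inequality,
$$2\,\mathrm{Adv}\le\mathbb E|\Lambda_n-1|\le\mathbb E\Big|\frac1t\sum_bv_b\Big|.$$

For $v\ge-1$ we have $(1+v)\log(1+v)-v\ge\frac13\min(v^2,|v|)$. Therefore
$$\mathbb E[v_1^21\{v_1\le1\}]+\mathbb E[v_11\{v_1>1\}]\le3I_k.$$
Split each $v_b$ according to whether $v_b\le1$, and center both parts given $x$. Bound the average of the first parts by its standard deviation, and that of the second parts by the triangle inequality. This gives
$$2\,\mathrm{Adv}\le\sqrt{\frac{6kI_k}n}+6I_k\le10F+\frac{96F^2}{\sqrt\rho}\le106F.\qquad∎$$

### F.2 Lower bound

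Call an integer $N$ *admissible* if $N=\lfloor m/4\rfloor$, or if
$$m/4\le N\le m\log^2m\quad\text{and}\quad\binom{n+N}N\le m^{m/10}.$$

*The population.* For admissible $N$, draw $y_1,\dots,y_N$ independently and uniformly from $\{0,1\}^m$. With probability tending to one as $m\to\infty$, they are distinct and every cell contains at least a fraction $2^{-\eta-2}$ of them. This follows from Hoeffding's inequality and union bounds.

A *histogram* is a vector $\xi\in\mathbb Z_{\ge0}^N$ with sum $n$. Its *attribute counts* are $\sum_j\xi_jy_j$. We claim that the following also holds with probability tending to one:

> (∗) Two histograms whose attribute counts agree in at least $0.9m$ coordinates differ in at most $\sqrt N$ entries.

First let $N=\lfloor m/4\rfloor$. A subspace of dimension less than $N$ contains at most $2^N$ binary vectors. So the restrictions of the $y_j$ to a fixed set of $\lceil0.9m\rceil$ coordinates are linearly dependent with probability at most $N2^{-0.65m}$. There are at most $2^{0.47m}$ such sets, and (∗) follows.

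In the other case we use Erdős's Littlewood–Offord inequality [5]. It implies that a sum of $s$ independent fair bits with nonzero real coefficients takes any given value with probability at most $s^{-1/2}$. For two histograms differing in more than $\sqrt N$ entries, the attribute counts thus agree in each coordinate with probability at most $N^{-1/4}$, independently. So (∗) fails with probability at most
$$m^{m/5}\,2^m\,N^{-0.225m}\to0.$$

Fix points with all these properties, and let $P$ be uniform on them.

*The attack.* Let $\xi$ be the histogram of the pool. By Lemma 4 and Markov's inequality, the estimated attribute counts are correct in at least $0.95m$ coordinates, except with probability $20n^{-1/3}$. The attacker picks a histogram $\hat\xi$ that matches the estimates in as many coordinates as possible. Outside the exceptional event, (∗) shows that $\hat\xi$ and $\xi$ differ in at most $\sqrt N$ entries.

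On target $y_j$, the attacker declares IN if $\hat\xi_j>n/N$. Under OUT,
$$\Pr[\hat\xi_j\ne\xi_j]\le\delta:=20n^{-1/3}+N^{-1/2}.$$
The likelihood ratio of the pair $(j,\xi)$ is $\Lambda=N\xi_j/n$, and its variance under OUT is at most $N/n$. By the Cauchy–Schwarz inequality,
$$\mathrm{Adv}\ge\mathbb E\big[(\Lambda-1)1\{\hat\xi_j>n/N\}\big]\ge\mathbb E(\Lambda-1)_+-\sqrt{\delta N/n}.$$

If $N\le2n$, then $\xi_j\sim\mathrm{Bin}(n,1/N)$ has variance $\sigma^2\ge n/(2N)\ge1/4$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le7\sigma^4$. Hölder's inequality gives $\mathbb E|\xi_j-n/N|\ge\sigma/\sqrt7$, so $\mathbb E(\Lambda-1)_+\ge\frac18\sqrt{N/n}$.

If $N>2n$, then $\mathbb E(\Lambda-1)_+\ge\Pr[\xi_j=0]\ge1-n/N$. Also $\delta N/n\le21n^{-1/3}\log^2n\to0$.

For large $m$ we conclude that
$$\mathrm{Adv}\ge\tfrac1{10}\min\{1,\sqrt{N/n}\},\qquad\text{and}\qquad\mathrm{Adv}\ge1-n/N-o(1)\ \text{ if }N>2n.\tag{12}$$

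*The choice of $N$.* Put $\rho_0=m\log n/n$. Since $m\le C(G)\le2^\eta m$, we have $F(\rho)=O_\eta(F(\rho_0))$. By (12), it suffices to find an admissible $N=\Omega(nF(\rho_0)^2)$.

If $m\le\sqrt n$, then $nF(\rho_0)^2=O(m)$, and $N=\lfloor m/4\rfloor$ works.

If $m>\sqrt n$, put $y=cF(\rho_0)^2$ for a small absolute constant $c>0$, and let $N'=\lfloor yn\rfloor$. Then $y\le c\rho_0/\log(2+1/\rho_0)$ and $1/y\le(2+1/\rho_0)^2/c$. For small enough $c$, these bounds give
$$\log\binom{n+N'}{N'}\le ny\log\big(e(1+1/y)\big)\le\frac{n\rho_0}{20}\le\frac{m\log m}{10}.$$
Also $N'=O(m\log m)$. So $\max\{N',\lfloor m/4\rfloor\}$ is admissible.

Finally, if $\rho\to\infty$, then $n=o(m\log m)$. For each fixed integer $t\ge3$, the choice $N=tn$ is eventually admissible. Letting $t\to\infty$ slowly in (12) gives $\mathrm{Adv}\to1$. ∎

## Appendix G: Proof of Proposition 3

In (a) and (b), all $P(x_i\mid x_{-i})$ are bounded below and all $M_i$ have bounded size. So (A1) holds and every $u_a$ is bounded. In (c), (A1) is immediate, and $u_a$ is bounded except possibly for the single pattern on the class node alone. Thus (A2) holds in all three cases.

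*A criterion for (A3).* Suppose that every centered linear combination $f$ of pattern indicators satisfies
$$\mathbb Ef^4\le\kappa(\mathbb Ef^2)^2,\qquad1\le\kappa=o(n).\tag{13}$$
Apply this to $f=K(x,\cdot)$, whose variance is $n\ell(x)$. Splitting according to whether $\ell(x)\le T$ bounds the expectation in (A3) by
$$\kappa T^2/\gamma^2+n\,\mathbb E[\ell\,1\{\ell>T\}].$$
By Appendix B, $\ell$ is uniformly integrable, so (A3) follows.

*Part (a).* All patterns are retained for large $n$. We first show that $\Sigma\succeq cI$ for a constant $c>0$.

Let $f=\langle t,\bar\psi\rangle$. To each pattern $a$ attach a block $M_i$ with $i\in A$. For any fixed values outside the block, (7) expresses $t_a$ as a signed sum of $q$ differences of values of $f$. Every configuration of the block has conditional probability bounded below. Hence $\operatorname{Var}(f\mid X_{-M_i})\ge c't_a^2$ for a constant $c'>0$.

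Color the patterns with boundedly many colors, so that two blocks of one color are disjoint, meet no common family, and are not joined by an edge of the population's graph. Given the attributes outside the blocks of one color, these blocks are independent and $f$ is a sum of functions of single blocks. So $\operatorname{Var}f\ge c'\sum t_a^2$, with the sum taken over that color. Averaging over the colors gives $\Sigma\succeq cI$.

Changing attribute $i$ changes $f$ by at most $b_i=\sum_{a:\,i\in A}|t_a|$. We have $\sum_ib_i^2=O(\|t\|^2)=O(\mathbb Ef^2)$. The same change alters $f^2$ by at most $b_i(2|f|+b_i)$. By (6),
$$\operatorname{Var}(f^2)=O(\tau)(\mathbb Ef^2)^2,$$
which proves (13).

Similarly, changing attribute $i$ alters $K(x,x)$ by
$$O\Big(1+\sum_{a:\,i\in A}|(\Sigma^{-1}\bar\psi(x))_a|\Big).$$
The expected squares of these bounds sum to $O(m+\operatorname{tr}\Sigma^{-1})=O(n)$. By (6), $\operatorname{Var}\ell=O(\tau/n)\to0$, and Theorem 1 gives (5).

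*Part (b).* Let the components have weights $w_j$. Let a centered $f$ have mean $\mu_j$ and variance $s_j$ in component $j$. Applying (13) within each component gives
$$\mathbb Ef^4\le8\kappa\sum_jw_j(\mu_j^2+s_j)^2\le\frac{8\kappa}{\min_jw_j}(\mathbb Ef^2)^2.$$
So (13) holds for the mixture.

*Part (c).* Within each class, $f$ is an affine function of independent bits with variances bounded below. Thus (13) holds there with bounded $\kappa$, and the computation in (b) gives (A3).

Write $\theta_{ij}=P(X_i=1\mid X_1=j)$. The centered span of all pattern indicators has an orthonormal basis consisting of the standardized class indicator and the functions
$$\frac{1\{x_1=j\}\,(x_i-\theta_{ij})}{\sqrt{P(X_1=j)\,\theta_{ij}(1-\theta_{ij})}},\qquad i\ge2,\ j\in\{0,1\}.$$
If all patterns are retained, $n\ell(x)$ is the sum of the squares of the basis functions. Discarding the class pattern changes $\ell$ by a nonnegative term of mean $1/n$. Given the class $j$, the displayed squares for that class are independent and bounded, with mean $1/P(X_1=j)$. Chebyshev's inequality [7] gives the stated formula for $\ell$. ∎
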